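# Well-calibrated predictions beyond on-line compression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk proved that randomised confidence transducers output independent, uniformly distributed p-values when the data agree with a known on-line compression model. We extend this theorem to arbitrary families of models, including conditional models whose objects depend on the past in an unknown way. The p-value is replaced by an interval, which is a point in Vovk's case, and the intervals are guaranteed to contain an exactly independent uniform sequence.

For a separable family of conditional models with finitely many labels, we prove that valid intervals can approach the p-values of the true model (on average over trials, uniformly over the family) if and only if the family has finite eluder dimension, in a two-scale form. The condition remains necessary when the two end-points need only be valid one trial at a time. Such intervals cannot in general be replaced by points, even for binary Markov chains with a fixed initial state.

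## Contents

1. Introduction
2. Models and pivots
3. Protected transducers and the main results
4. Markov model
5. Gauss linear model with feedback

References

A. Appendix: Proof of Theorem 1

B. Appendix: Proof of Theorem 2

C. Appendix: Earlier work

## 1 Introduction

Vovk (2003) showed that a randomised confidence transducer, now usually called a smoothed conformal transducer, produces independent uniform p-values whenever the data agree with an on-line compression model (OCM). The errors of the corresponding region predictor then behave like coin tosses. This is much stronger than correct coverage at each trial, or a correct frequency of errors in the long run. The later versions of the theorem that we know of (Vovk et al., 2022; Lardy and Pérez-Ortiz, 2024; Prinster et al., 2025) keep its basic requirement: a summary of the data given which the distribution of the last example is known. Hidden Markov chains and experiments run by an unknown adaptive policy do not come with a useful summary of this kind.

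In this paper we remove that requirement. In §2 we let a transducer output an interval, and call it valid if its intervals contain an independent uniform sequence. This is the guarantee that Vovk's theorem provides for deterministic transducers, and it implies that the errors are dominated by independent coin tosses.

In §3 we state two results. Theorem 1, proved in Appendix A, gives valid transducers for any family of OCMs and conditional models. Theorem 2, proved in Appendix B, says exactly when validity is compatible with efficiency, for separable families of conditional models with finitely many labels and unrestricted objects. In that setting the joint guarantee is attainable whenever the corresponding guarantee for single trials is.

In §4 we show that intervals are unavoidable for Markov chains with a fixed initial state, and obtain a nearly optimal rate. In §5 we treat Gaussian regression and autoregression with known variance and bounded coefficients. The ideas we borrow are credited in Appendix C.

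## 2 Models and pivots

Nature outputs examples $z_n=(x_n,y_n)\in\mathbf X\times\mathbf Y$, each consisting of an object and a label. The random numbers $\theta_1,\theta_2,\dots$ are independent, uniform on $[0,1]$, and independent of the examples. We write $U$ for the uniform distribution on $[0,1]$.

A *pivot* has two components:

1. a sequence $u_1,u_2,\dots$, where $u_n\in[0,1]$ is a measurable function of $z_1,\theta_1,\dots,z_n,\theta_n$;
2. a filtration $(\mathcal G_n)_{n\ge0}$ such that $u_n$ is $\mathcal G_n$-measurable and $\mathcal G_{n-1}$ is contained in the $\sigma$-algebra generated by $z_1,\theta_1,\dots,z_{n-1},\theta_{n-1},x_n$.

A distribution $P$ of the examples *agrees* with the pivot if each $u_n$ is uniform and independent of $\mathcal G_{n-1}$. We use two sources of pivots.

**On-line compression models.** An OCM updates a summary by $\sigma_n=F_n(\sigma_{n-1},z_n)$ and specifies backward kernels $B_n$. A distribution agrees with it if $B_n(\cdot\mid\sigma_n)$ is the conditional distribution of $(\sigma_{n-1},z_n)$ given $\sigma_n,z_{n+1},z_{n+2},\dots$. For measurable strangeness functions $A_n$, put $a_n:=A_n(\sigma_{n-1},z_n)$ and
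$$u_n:=B_n(\{A_n>a_n\}\mid\sigma_n)+\theta_nB_n(\{A_n=a_n\}\mid\sigma_n).$$
Theorem 1 of Vovk (2003) states that the $u_n$ are independent and uniform under every distribution agreeing with the OCM. Such a distribution therefore agrees with the pivot in which $\mathcal G_n$ is generated by $u_1,\dots,u_n$.

**Conditional models.** Let $\mathbf Y\subseteq\mathbb R$. A *conditional model* is a Markov kernel $f$ assigning a distribution $f(x)$ on $\mathbf Y$ to each object $x$. We say that $P$ agrees with $f$ if, for all $n$, the conditional distribution of $y_n$ given $z_1,\dots,z_{n-1},x_n$ is $f(x_n)$. Nothing is assumed about the objects. They may be chosen in response to earlier labels, or may record the whole past.

For a distribution $g$ on $\mathbf Y$, set
$$u(g,y,\theta):=g\{y':y'<y\}+\theta\,g\{y\}.$$
If $P$ agrees with $f$, it agrees with the pivot $u_n:=u(f(x_n),y_n,\theta_n)$, where $\mathcal G_{n-1}$ is generated by $z_1,\theta_1,\dots,z_{n-1},\theta_{n-1},x_n$. This is the probability integral transformation (Rosenblatt, 1952). Writing $d$ for total variation distance, we have
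$$|u(g,y,\theta)-u(g',y,\theta)|\le d(g,g').\tag{1}$$

An *interval transducer* outputs $0\le p_n^-\le p_n^+\le1$ as measurable functions of $z_1,\theta_1,\dots,z_n,\theta_n$ and, possibly, of further independent coin tosses. It is *valid* under $P$ if, on an extension of the probability space, there are independent uniform $\xi_1,\xi_2,\dots$ such that
$$p_n^-\le\xi_n\le p_n^+\quad\text{for all }n,\text{ almost surely.}\tag{2}$$
When $p_n^-=p_n^+$, this is Vovk's notion of validity. The transducer is *marginally valid* if
$$\mathbb P\{p_n^+\le\delta\}\le\delta,\qquad\mathbb P\{p_n^-\ge1-\delta\}\le\delta$$
for all $n$ and $\delta\in(0,1)$. Validity implies marginal validity.

Let $p_n^\pm(y)$ be the output that would be obtained if $y_n=y$. The prediction region at significance level $\delta$ is $\{y:p_n^+(y)>\delta\}$. Under (2) it can miss the true label only when $\xi_n\le\delta$, so its errors are dominated by independent Bernoulli variables with parameter $\delta$. The end-point $p_n^-$ serves the same purpose for the opposite tail.

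## 3 Protected transducers and the main results

Suppose we have a family of pivots and know only that the data agree with one of them. The interval spanned by all their p-values is valid, but it does not benefit from learning which pivots are wrong. Discarding pivots outside a confidence set gives up (2): it bounds the probability of $N$ errors in a row by $\delta^N+\alpha$, where $\alpha$ is the failure probability of the set, rather than by $\delta^N$. We will keep every pivot and correct those that fit badly.

Divide the trials into consecutive finite *epochs*, and fix a number $\alpha_k\in[0,1)$ for the $k$th epoch. Consider one epoch. Number its trials $1,\dots,M$ and write $\alpha$ for $\alpha_k$.

A *bet* against a pivot at trial $n$ is a pair of functions $G_n:[0,1]\to[0,1]$ and $b_n:[0,1]\to[0,\infty)$, chosen $\mathcal G_{n-1}$-measurably (jointly with their argument), such that
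$$G_n(t)-G_n(s)\ge\int_s^tb_n\qquad(s<t).$$
One can think of $G_n$ as a rival distribution function for $u_n$, and of $b_n$ as its density. Put $S_0:=1$ and $S_n:=\prod_{i\le n}b_i(u_i)$. The *protected p-value* is
$$v_n:=\frac{(1-\alpha)u_n+\alpha S_{n-1}G_n(u_n)}{1-\alpha+\alpha S_{n-1}}.\tag{3}$$
It moves from $u_n$ towards the rival's p-value as the rival's capital grows.

Equip each pivot in the family with its own bets. A *protected transducer* acts as follows:

- at the start of epoch $k$, an independent coin declares the epoch *void* with probability $\alpha_k$;
- in a void epoch the output is $[0,1]$;
- otherwise the output is an interval containing $v_n$ for every pivot in the family.

Normally we take the smallest such interval. We need only that its end-points be measurable, and that it contain the $v_n$ of each pivot almost surely under the distributions agreeing with that pivot.

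**Theorem 1** *For any family of pivots, any bets, any epochs and any $\alpha_k\in[0,1)$, a protected transducer is valid under every distribution that agrees with at least one pivot in the family.*

With a single pivot coming from an OCM and all $\alpha_k=0$, we can take $p_n^-=p_n^+=u_n$, and the statement is Vovk's theorem. We use his theorem to supply such pivots and do not reprove it.

From now on epoch $k$ consists of trials $2^{k-1},\dots,2^k-1$, and $\alpha_k:=2^{-k}$. Almost surely only finitely many epochs are void.

For a family $\mathcal F$ of conditional models there is a natural choice of bets. A *forecaster* $r$ announces a distribution $r_n$ on $\mathbf Y$ after seeing $x_n$ and the earlier examples of the epoch. We use either finite label spaces or normal distributions, and $r_n$ always has a strictly positive density.

Let $L_n^r$ and $L_n^f$ be the likelihoods that $r$ and $f$ give to the first $n$ labels of the epoch. Against $f$, choose the bet for which
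$$G_n(u_n)=u(r_n,y_n,\theta_n),\qquad b_n(u_n)=\frac{r_n(y_n)}{f(x_n)(y_n)}$$
almost surely under $f$. For finite $\mathbf Y$, this $G_n$ maps the subinterval of $[0,1]$ that $f(x_n)$ allots to each label linearly onto the one that $r_n$ allots to it. It jumps over labels of $f(x_n)$-probability zero. For normal distributions it is the distribution function of $r_n$ composed with the quantile function of $f(x_n)$.

Formula (3) becomes
$$v_n^f(y)=\lambda_n^f\,u(f(x_n),y,\theta_n)+(1-\lambda_n^f)\,u(r_n,y,\theta_n),\qquad
\lambda_n^f:=\frac{(1-\alpha)L_{n-1}^f}{(1-\alpha)L_{n-1}^f+\alpha L_{n-1}^r}.\tag{4}$$
Outside void epochs we output $p_n^-:=\inf_fv_n^f(y_n)$ and $p_n^+:=\sup_fv_n^f(y_n)$.

Call $\mathcal F$ *separable* if it has a countable subfamily $\mathcal F_0$ such that every $f\in\mathcal F$ is the pointwise limit of a sequence in $\mathcal F_0$. For finite $\mathbf Y$, the expression (4) is continuous in the values $f(x_i)$, so separability makes $p_n^\pm$ measurable.

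Validity alone is easy to achieve, for example by the output $[0,1]$. We therefore compare the output with the p-values $u_n(y):=u(f_*(x_n),y,\theta_n)$ of an oracle who knows the true model $f_*$:
$$\Delta_n:=\sup_{y\in\mathbf Y}\max\bigl(|p_n^-(y)-u_n(y)|,\ |p_n^+(y)-u_n(y)|\bigr).$$
Our region at level $\delta$ lies between the oracle's regions at levels $\delta+\Delta_n$ and $\delta-\Delta_n$. An interval transducer is *efficient* for $\mathcal F$ if $N^{-1}\sum_{n\le N}\mathbb E\Delta_n\to0$ uniformly over all $f_*\in\mathcal F$ and all $P$ agreeing with $f_*$.

An *$(\varepsilon,\eta)$-chain* of length $m$ consists of models $f_0,f_1,\dots,f_m\in\mathcal F$ and objects $x_1,\dots,x_m$ such that, for $i=1,\dots,m$,
$$d(f_i(x_j),f_0(x_j))\le\eta\quad\text{for all }j<i,\qquad d(f_i(x_i),f_0(x_i))>\varepsilon.$$
Let $\dim(\varepsilon,\eta)$ be the supremum of the lengths of such chains. We say that $\mathcal F$ has *finite eluder dimension* if for every $\varepsilon>0$ there is $\eta>0$ with $\dim(\varepsilon,\eta)<\infty$. This is a two-scale variant of the notion of Russo and Van Roy (2013).

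**Theorem 2** *Let $\mathbf Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mathcal F$ be a separable family of conditional models. The following are equivalent:*

- *(a) some efficient interval transducer is valid under every distribution agreeing with a model in $\mathcal F$;*
- *(b) some efficient interval transducer is marginally valid under every such distribution;*
- *(c) $\mathcal F$ has finite eluder dimension.*

*Under (c), the transducer in (a) can be taken of the form (4), and it also satisfies $N^{-1}\sum_{n\le N}\Delta_n\to0$ almost surely.*

The oracle's p-values $u_n(y_n)$ are independent and uniform. The last statement therefore implies that the frequency of errors tends to $\delta$ almost surely, so the region predictor is well-calibrated in Vovk's sense.

The implication from (c) to (a) remains true if the labels are ordered by any strangeness measure depending on the earlier examples and $x_n$. The proof uses only (1) and the uniformity of the pivot. We make no claim about the running time of the transducer.

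Condition (c) holds if $\mathcal F$ is totally bounded in the metric $\sup_xd(f(x),f'(x))$. Indeed, cover $\mathcal F$ by finitely many sets of diameter at most $\varepsilon/2$. No two of the models $f_1,\dots,f_m$ in an $(\varepsilon,\varepsilon/2)$-chain can lie in the same set. This covers the following families:

- All kernels on a finite object space. Examples are Markov chains, and finite bandits or Markov decision processes run by an unknown policy.
- Logistic regression in a fixed dimension, with bounded coefficients and bounded objects.
- Hidden Markov chains with a fixed number of states, all of whose initial, transition and emission probabilities are at least some $c>0$. The object is the sequence of past labels.

For the last family, each step of the filter contracts Hilbert's projective metric by a factor $\tau(c)<1$ (Birkhoff, 1957). Changing the logarithms of the parameters by at most $t$ therefore changes the filter by at most $4t/(1-\tau(c))$, whatever the past. Total boundedness follows.

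A family with one parameter can fail (c). Let $\mathbf X=[0,1]$, and give label 1 probability $1/4$ below an unknown threshold and $3/4$ from the threshold onwards. Take $x_1<x_2<\dots<1$, put the threshold of $f_i$ at $x_i$, and put that of $f_0$ at 1. This gives arbitrarily long chains.

## 4 Markov model

Vovk (2003, Appendix B) doubted that confidence transducers in the Markov OCM could have an optimality property. For chains with a fixed initial state, the obstacle affects every transducer with a single-valued output and exact validity.

**Proposition 1** *Let $\mathbf Y=\{0,1\}$, $y_0:=0$ and $x_n:=y_{n-1}$. Suppose a single-valued randomised transducer satisfies $\mathbb Ep_n=1/2$ for every transition matrix. Then, when the labels are tosses of a fair coin,*
$$\mathbb E|p_n-u_n(y_n)|\ge1/4.$$

**Proof** Let $\phi(y_1,\dots,y_n)$ be the mean of $p_n-1/2$ over the random numbers. The polynomial
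$$\Phi(g):=\sum_{y_1,\dots,y_n}\phi(y_1,\dots,y_n)\prod_{i=1}^ng(y_{i-1},y_i)$$
is homogeneous in the entries of the $2\times2$ matrix $g$ and vanishes on stochastic matrices. It therefore vanishes on their positive multiples. These contain an open subset of the space of matrices with equal row sums, so $\Phi$ vanishes on that whole space.

The matrix $g(a,b):=(-1)^{a+b}/2$ has both row sums zero. For this matrix the product equals $2^{-n}(-1)^{y_n}$. Hence, for the fair coin,
$$\mathbb E\bigl[(-1)^{y_n}(p_n-1/2)\bigr]=0.$$
On the other hand, $u_n(y_n)=(y_n+\theta_n)/2$ gives $\mathbb E[(-1)^{y_n}(u_n(y_n)-1/2)]=-1/4$. Subtracting proves the claim. ∎

With intervals the obstacle disappears.

**Proposition 2** *Let $|\mathbf X|=S$ and $|\mathbf Y|=K$, and let $\mathcal F$ consist of all kernels. There is a valid protected transducer such that, however the objects are chosen,*
$$\sum_{n\le N}\mathbb E\Delta_n\le CS\sqrt{KN\ln(2N)},$$
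*where $C$ is an absolute constant.*

**Proof** We use Lemma 2 of Appendix B and its notation. In an epoch of length $M$, replace each probability $f(x)(y)$ by $\lfloor Mf(x)(y)\rfloor+1$ and normalise over $y$. The normalising sums are at most $M+K$. We thus obtain a $(K/M)$-cover with at most $(M+1)^{SK}$ members, and so $\beta=O(SK\ln(2M))$.

If $x_n$ has already occurred $m\ge1$ times in the epoch, then $\omega_n\le\sqrt{2\beta/m}$. By the Cauchy–Schwarz inequality,
$$\sum_{n\le M}\omega_n\le S+2\sqrt{2\beta SM}.$$
The exceptional event in Lemma 2 adds at most $2\alpha M=1$ to the expected sum of the $\Delta_n$. It remains to sum over the epochs. ∎

For fixed $S$ and $K\ge2$, the rate in $N$ is optimal up to the logarithm. Take two coins whose biases, close to $1/2$, differ by $c/\sqrt N$, with $c$ small. Their distributions over $N$ trials are within total variation distance $1/2$. At every trial their oracles differ by at least $c/(2\sqrt N)$ at some label. So under one of the two coins, any transducer has $\sum_{n\le N}\mathbb E\Delta_n\ge c\sqrt N/8$.

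## 5 Gauss linear model with feedback

Let $\mathbf X=\mathbb R^q$ and $\mathbf Y=\mathbb R$, and let $\mathcal F$ consist of the models $f_w(x):=\mathcal N(w\cdot x,1)$ with $\|w\|\le B$. In contrast with the Gauss linear OCM, the variance is known, but the objects may depend on past labels. In particular, $x_n=(y_{n-1},\dots,y_{n-q})$ gives autoregression.

Within an epoch, put
$$V_n:=I+\sum_{i<n}x_ix_i',\qquad\hat w_n:=V_n^{-1}\sum_{i<n}y_ix_i,\qquad s_n^2:=x_n'V_n^{-1}x_n.$$
We use the forecaster $r_n:=\mathcal N(\hat w_n\cdot x_n,1+s_n^2)$, which is the Bayes rule for the prior $\mathcal N(0,I)$.

**Proposition 3** *The transducer (4) is valid under every distribution agreeing with a model in $\mathcal F$. If, in addition, $\|x_n\|$ grows at most polynomially almost surely, then*
$$\sum_{n\le N}\Delta_n=O(\sqrt N\ln N)\quad\text{almost surely.}$$

**Proof** The end-points are measurable because (4) is continuous in $w$. Validity thus follows from Theorem 1.

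Fix an epoch of length $M$ and put
$$\beta:=B^2+\ln\det V_{M+1}+2\ln(1/\alpha)>1.$$
For given $n$ and $w$, let $t^2:=(w-\hat w_n)'V_n(w-\hat w_n)$ with $t\ge0$. The ratio $L_{n-1}^w/L_{n-1}^r$ is the posterior density at $w$ divided by the prior density. Therefore
$$\frac{L_{n-1}^w}{\alpha L_{n-1}^r}=\frac{\sqrt{\det V_n}}{\alpha}\,e^{(\|w\|^2-t^2)/2}\le e^{(\beta-t^2)/2}.\tag{5}$$
It follows that $\lambda_n^w\le\min(1,e^{(\beta-t^2)/2})$, and hence $\lambda_n^wt\le\sqrt\beta$.

The means of $f_w(x_n)$ and $r_n$ differ by at most $ts_n$, and their standard deviations by at most $s_n$. Their distribution functions therefore differ by at most $(t+1)s_n/2$. Consequently, for all $w$ and $y$,
$$|v_n^w(y)-u(r_n,y,\theta_n)|\le\sqrt\beta\,s_n.$$

For the true $w$, Ville's inequality shows that, with probability at least $1-\alpha$, the ratio $L_n^r/L_n^w$ stays below $1/\alpha$ throughout the epoch. On this event (5) gives $t\le\sqrt\beta$, so the oracle's p-values are also within $\sqrt\beta\,s_n$ of those of $r_n$. If, moreover, the epoch is not void, then $\Delta_n\le\min(1,2\sqrt\beta\,s_n)$ and
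$$\sum_{n\le M}\Delta_n^2\le8\beta\sum_{n\le M}\ln(1+s_n^2)=8\beta\ln\det V_{M+1}\le8\beta^2.$$

By the Borel–Cantelli lemma, almost surely $\sum_{n\le M}\Delta_n\le\beta\sqrt{8M}$ in all but finitely many epochs. Polynomial growth of the objects gives $\beta=O(\ln M)$, and summing over the epochs completes the proof. ∎

The growth condition holds for every non-explosive autoregression, including those with unit roots.

## A Appendix: Proof of Theorem 1

Fix a pivot with which $P$ agrees. The idea is that its protected p-values have joint density at most $1/(1-\alpha)$ in each epoch. The void epochs then leave exactly enough room to complete their distribution to the uniform one.

In the next lemma the trials of one epoch are numbered from 1, so that $\mathcal G_0$ is the pivot's $\sigma$-algebra at the start of the epoch.

**Lemma 1** *For every Borel set $E\subseteq[0,1]^M$,*
$$(1-\alpha)\,\mathbb P\{(v_1,\dots,v_M)\in E\mid\mathcal G_0\}\le U^M(E)\quad\text{a.s.}$$

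**Proof** Put $T_n:=1-\alpha+\alpha S_n$, so that $T_0=1$. Condition on $\mathcal G_{n-1}$ and define
$$H(t):=\frac{(1-\alpha)t+\alpha S_{n-1}G_n(t)}{T_{n-1}},\qquad c(t):=\frac{1-\alpha+\alpha S_{n-1}b_n(t)}{T_{n-1}}.$$
Then $v_n=H(u_n)$ and $T_n=T_{n-1}c(u_n)$.

The function $H$ is increasing, maps $[0,1]$ into itself, and satisfies $H(t)-H(s)\ge\int_s^tc$. The preimage under $H$ of an interval of length $l$ is therefore an interval over which $c$ has integral at most $l$. So the image of the measure $c(t)\,dt$ under $H$ is bounded above by $U$.

Since $u_n$ is uniform given $\mathcal G_{n-1}$, for every measurable $\varphi\ge0$ we obtain
$$\mathbb E\bigl[\varphi(v_1,\dots,v_n)T_n\mid\mathcal G_{n-1}\bigr]\le T_{n-1}\int_0^1\varphi(v_1,\dots,v_{n-1},t)\,dt.$$
Applying this for $n=M,\dots,1$, starting from the indicator of $E$, gives
$$\mathbb E\bigl[\mathbb I_E(v_1,\dots,v_M)T_M\mid\mathcal G_0\bigr]\le U^M(E).$$
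Finally, $T_M\ge1-\alpha$. ∎

### Proof of the theorem

For epoch $k$, let $\mu_k$ be a regular conditional distribution of $(v_1,\dots,v_M)$ given the pivot's $\sigma$-algebra at the start of the epoch. Apply Lemma 1 to a countable algebra generating the Borel sets. After a change on a null set, we have $(1-\alpha_k)\mu_k\le U^M$ everywhere.

If $\alpha_k>0$, then
$$\nu_k:=\bigl(U^M-(1-\alpha_k)\mu_k\bigr)/\alpha_k$$
is a probability kernel. If $\alpha_k=0$, then $\mu_k=U^M$ and the epoch is never void.

Extend the probability space by independent uniform variables $\zeta_1,\zeta_2,\dots$. In an epoch that is not void, set $\xi_n:=v_n$. In a void epoch $k$, use $\zeta_k$ to draw the whole block of $\xi_n$ from $\nu_k$. In both cases $p_n^-\le\xi_n\le p_n^+$ almost surely.

Let $\mathcal H_k$ be generated by the pivot's $\sigma$-algebra at the end of epoch $k$, together with the coins and the variables $\zeta_j$ of the first $k$ epochs. The $k$th block of the $\xi_n$ is $\mathcal H_k$-measurable. The coins and the $\zeta_j$ are independent of each other, of the examples and of the $\theta_n$. The conditional distribution of the $k$th block given $\mathcal H_{k-1}$ is therefore
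$$(1-\alpha_k)\mu_k+\alpha_k\nu_k=U^M.$$
Hence all the $\xi_n$ are independent and uniform. ∎

## B Appendix: Proof of Theorem 2

It is clear that (a) implies (b). We show that (c) implies (a), and then that (b) implies (c).

We use the Hellinger metric $h$, defined by $h^2(g,g'):=1-\sum_y\sqrt{g(y)g'(y)}$. It satisfies $d^2\le2h^2$.

### One epoch

A *$\kappa$-cover* for $M$ trials is a finite set of strictly positive forecasters with the following property. For every $f\in\mathcal F$ and every sequence of $M$ examples, some forecaster $\pi$ in the set satisfies
$$f(x_n)(y)\le e^\kappa\pi_n(y)\quad\text{for all }n\le M\text{ and }y\in\mathbf Y.\tag{6}$$

**Lemma 2** *Suppose an epoch of length $M$ has a $\kappa$-cover of size $J$. In (4), let $r$ be the Bayes mixture of its members with equal prior weights. Put*
$$\beta:=5\left(\kappa M+\ln\frac{J+1}{\alpha}\right).$$
*If $P$ agrees with $f_*\in\mathcal F$, then with probability at least $1-2\alpha$,*
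$$\sum_{n\le M}\Delta_n\le\alpha M+\sqrt{\beta M}+\sum_{n\le M}\omega_n,$$
*where*
$$\omega_n:=\sup\Bigl\{d(f(x_n),f_*(x_n)):f\in\mathcal F,\ \sum_{i<n}d^2(f(x_i),f_*(x_i))\le2\beta\Bigr\}.$$

**Proof** Write $\ell:=\ln((J+1)/\alpha)$ and $L^*:=L^{f_*}$. For any forecaster $\pi$, the process
$$\sqrt{L_n^\pi/L_n^*}\;\exp\Bigl(\sum_{i\le n}h^2(\pi_i,f_*(x_i))\Bigr)$$
is a non-negative supermartingale starting from 1, because $(1-h^2)e^{h^2}\le1$.

Apply Ville's inequality to the $J$ members of the cover and to $r$. With probability at least $1-\alpha$, for all these forecasters and all $n\le M$,
$$\ln\frac{L_n^\pi}{L_n^*}\le2\ell-2\sum_{i\le n}h^2(\pi_i,f_*(x_i)).\tag{7}$$
Assume that (7) holds and that the epoch is not void. The probability of this is at least $1-2\alpha$.

Since $L_n^r=J^{-1}\sum_\pi L_n^\pi$, applying (6) to $f_*$ gives
$$\ln\frac{L_n^*}{L_n^r}\le\kappa M+\ell.\tag{8}$$
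Combining (8) with (7) for $\pi=r$, we get $2\sum_{n\le M}h^2(r_n,f_*(x_n))\le\beta$. Hence
$$\sum_{n\le M}d(r_n,f_*(x_n))\le\sqrt{\beta M}.\tag{9}$$

Now take any $f\in\mathcal F$, and let $\pi$ be as in (6). Then $h^2(f(x_i),\pi_i)\le1-e^{-\kappa/2}\le\kappa/2$. By the triangle inequality,
$$h^2(f(x_i),f_*(x_i))\le\kappa+2h^2(\pi_i,f_*(x_i)).$$
Put $D_n(f):=\sum_{i<n}h^2(f(x_i),f_*(x_i))$. Inequalities (6)–(8) yield
$$\lambda_n^f\le\frac{L_{n-1}^f}{\alpha L_{n-1}^r}\le\exp\bigl(3\kappa M+4\ell-D_n(f)\bigr).$$

If $D_n(f)>\beta$, then $\lambda_n^f\le e^{-\ell}\le\alpha$. Otherwise $f$ satisfies the constraint in the definition of $\omega_n$. In both cases
$$\lambda_n^f\,d(f(x_n),f_*(x_n))\le\alpha+\omega_n.$$
By (1) and (4), for all $f$ and $y$,
$$|v_n^f(y)-u_n(y)|\le\alpha+\omega_n+d(r_n,f_*(x_n)).$$
The same bound therefore holds for $\Delta_n$. Summing and using (9) proves the lemma. ∎

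### Two consequences of finite eluder dimension

**Lemma 3** *Assume (c). For every $\rho>0$ there are constants $m$ and $C$ such that, for every $M$, there is a $K\rho$-cover for $M$ trials of size at most $(1+CM)^m$.*

**Proof** Choose $\eta\le\rho$ with $m:=\dim(\rho,\eta)<\infty$. Fix a finite net of $C$ distributions on $\mathbf Y$ such that every distribution is at distance less than $\eta/2$ from the net. Enumerate the countable subfamily $\mathcal F_0$.

Define a forecaster for each set $I\subseteq\{1,\dots,M\}$ of size at most $m$ and each assignment of net points $(g_j)_{j\in I}$. At trial $n$, let $\hat f_n$ be the first model in $\mathcal F_0$ satisfying
$$d(\hat f_n(x_j),g_j)<\eta/2\quad\text{for all }j\in I\text{ with }j<n,$$
or the first model in $\mathcal F_0$ if none does. The forecast is $g_n$ if $n\in I$, and $\hat f_n(x_n)$ otherwise. These forecasters are measurable, and there are at most $(1+CM)^m$ of them.

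Given $f\in\mathcal F$ and $x_1,\dots,x_M$, build $I$ and the $g_j$ trial by trial. Put $n$ into $I$ when $d(\hat f_n(x_n),f(x_n))>\rho$, and in that case choose $g_n$ at distance less than $\eta/2$ from $f(x_n)$.

The model $f$ satisfies all the constraints strictly. By separability, so does some member of $\mathcal F_0$. Thus the pairs $(\hat f_n,x_n)$, $n\in I$, form a $(\rho,\eta)$-chain with $f_0=f$, and so $|I|\le m$.

The resulting forecaster is within $\rho$ of $f(x_n)$ at every trial. Replacing each forecast $g$ by $y\mapsto(g(y)+\rho)/(1+K\rho)$ makes it strictly positive and gives (6) with $\kappa=K\rho$. ∎

**Lemma 4** *For all $\varepsilon,\eta>0$ and every sequence of objects, the numbers $\omega_n$ of Lemma 2 satisfy*
$$\sum_{n\le M}\omega_n\le\varepsilon M+\left(1+\frac{2\beta}{\eta^2}\right)\dim(\varepsilon,\eta).$$

**Proof** Let $I$ be the set of trials with $\omega_n>\varepsilon$. For each $n\in I$, choose a model $f_n$ that satisfies the constraint defining $\omega_n$ and has $d(f_n(x_n),f_*(x_n))>\varepsilon$.

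Say that $j\in I$ *conflicts* with $n\in I$ if $j<n$ and $d(f_n(x_j),f_*(x_j))>\eta$. At most $2\beta/\eta^2$ trials conflict with any given $n$. Going through $I$ in increasing order, we can therefore colour it with at most $1+2\beta/\eta^2$ colours so that conflicting trials have different colours.

Each colour class is an $(\varepsilon,\eta)$-chain with $f_0=f_*$. This bounds $|I|$, and the lemma follows because $\omega_n\le1$. ∎

### Proof that (c) implies (a)

Let $M_k=2^{k-1}$ be the length of epoch $k$. For each fixed $\rho$, the covers in Lemma 3 have size polynomial in $M$. We can therefore let $\rho=\rho_k$ tend to zero so slowly that the covers used in epoch $k$ satisfy $\ln J_k=o(M_k)$. Then $\beta_k=o(M_k)$.

Use the corresponding mixtures in (4). The transducer is valid by Theorem 1.

For each $\varepsilon$, choose $\eta$ with $\dim(\varepsilon,\eta)<\infty$. Lemmas 2 and 4 then give numbers $\gamma_k\to0$, independent of $f_*$ and $P$, such that the sum of the $\Delta_n$ over epoch $k$ is at most $\gamma_kM_k$ with probability at least $1-2\alpha_k$. Since $\Delta_n\le1$,
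$$\sum_{n\le N}\mathbb E\Delta_n\le\sum_{k:\,M_k\le N}(\gamma_k+2\alpha_k)M_k=o(N).$$
This proves efficiency. Since $\sum_k\alpha_k<\infty$, the Borel–Cantelli lemma gives the almost sure statement.

### Proof that (b) implies (c)

Suppose (c) fails. Then there is $\varepsilon>0$ for which $\dim(\varepsilon,\eta)=\infty$ for every $\eta>0$. Put $a:=\varepsilon/K$, and consider any marginally valid interval transducer.

Fix $N$, set $\eta:=a^2/(8N)$, and take an $(\varepsilon,\eta)$-chain of length $N$. For $i=0,\dots,N$, let $P_i$ be the distribution under which the objects are $x_1,\dots,x_N,x_N,\dots$ and the labels are drawn independently from $f_i$. Throughout, $u_n$ and $\Delta_n$ refer to the oracle for $f_0$.

Fix $n\le N$, and let $Q_0$ and $Q_n$ be the distribution functions of $f_0(x_n)$ and $f_n(x_n)$. We have
$$\varepsilon<d(f_n(x_n),f_0(x_n))\le(K-1)\max_j|Q_n(j)-Q_0(j)|,$$
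so $|Q_n(j)-Q_0(j)|>a$ for some label $j$.

Suppose first that $Q_n(j)>Q_0(j)+a$, and put $\delta:=Q_0(j)+a/2$. If $y_n\le j$, then $u_n(y_n)\le Q_0(j)$. If also $\Delta_n\le a/2$, then $p_n^+\le\delta$. Marginal validity under $P_n$ therefore gives
$$\delta\ge P_n\{p_n^+\le\delta\}\ge Q_n(j)-P_n\{\Delta_n>a/2\},$$
whence $P_n\{\Delta_n>a/2\}>a/2$.

If instead $Q_n(j)<Q_0(j)-a$, put $\delta:=1-Q_0(j)+a/2$. The events $y_n>j$ and $\Delta_n\le a/2$ together imply $p_n^-\ge1-\delta$, and the same conclusion follows. In both cases the expectation of $\Delta_n$ under $P_n$ is at least $a^2/4$.

The variable $\Delta_n\in[0,1]$ depends only on $y_1,\dots,y_{n-1}$ and the transducer's random numbers, since it is a supremum over the possible values of $y_n$. By the definition of a chain, the distributions of $(y_1,\dots,y_{n-1})$ under $P_0$ and $P_n$ are within total variation distance $N\eta=a^2/8$.

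Thus the expectation of $\Delta_n$ under $P_0$ is at least $a^2/8$ for every $n\le N$. As $N$ was arbitrary, the transducer is not efficient. ∎

## C Appendix: Earlier work

### Notions of validity

The closest result is Theorem 1 of Vovk (2003). It is developed in Vovk et al. (2022), where domination of the errors by independent Bernoulli variables is called conservative validity. Lardy and Pérez-Ortiz (2024) show that sequential group invariance defines an OCM. Prinster et al. (2025) obtain independent weighted conformal p-values when the weights are known and the next example depends on the past only through its bag.

Other methods give different guarantees. Nair and Janson (2023) and Prinster et al. (2024) obtain marginal validity for adaptively collected data when the policy is known. Gibbs and Candès (2021) control the long-run frequency of errors for arbitrary data. Confidence sequences based on likelihood ratios (Robbins, 1970; Wasserman et al., 2020) apply to general models, but their guarantees hold outside an exceptional event. None of these guarantees implies (2).

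### Sources of the method

Maximising a p-value over the plausible values of a nuisance parameter is the device of Berger and Boos (1994). Correcting a forecast by mixing it with a betting opponent is the idea of protected prediction (Vovk, 2021), from which we take the name. The coupling in Appendix A is a splitting construction in the manner of Nummelin (1978).

The eluder dimension and its use for bounding the widths of confidence sets are due to Russo and Van Roy (2013), and Lemma 4 is a version of their counting argument. A form with a fixed base model appears in Foster et al. (2021). Learners that must recognise their own uncertainty were studied by Li et al. (2008).

Lemma 3 adapts the construction of experts by Ben-David et al. (2009). The Hellinger estimates in Lemma 2 follow the pattern of Wong and Shen (1995), and the determinant calculation in §5 is standard (Abbasi-Yadkori et al., 2011). Proposition 1 reflects the completeness of transition counts for chains with a fixed initial state (Denny and Wright, 1978).

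To our knowledge, the new points are that protection combined with void epochs yields the exact coupling (2) for an arbitrary family of pivots, and the equivalence in Theorem 2.
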